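# Sharing Nonconvex Costs in Any Dimension: A Sharp log log Law for Minor Players in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evstigneev and Flåm showed that the cost of a nonconvex production game can be shared stably up to a deficit equal to the duality gap. That gap may be proportional to the number of players. This paper replaces it by the saving from merging $R$ societies, at an expected error $O(K\sqrt{\ln R/R})$ per head, where $K$ bounds each player's marginal contribution to savings. Coalitional costs must be finite, but nothing is assumed about dimension, lack of convexity, or the number of player types. It follows that if $N$ such players arrive in random order, and $\delta_n$ is the expected least deficit of the first $n$, then $\sum_{n\leqslant N}\delta_n/n^2\leqslant(2+o(1))K\ln\ln N$. The constant 2 and the power of $R$ are best possible. If only the savings per head are bounded, by $L$, then $\sum_{n\geqslant2}\delta_n/(n^2\ln n)=O(L)$.

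**JEL classification:** C71

**Key words:** production games, approximate core, cost of stability, duality gap, random order, entropy.

## 1. Introduction

This article has two purposes: to bound the deficit of a nonconvex production game when the duality gap is too large to help, and to determine how fast that deficit must fade, on average, as a society grows.

The model is that of Evstigneev and Flåm [12]. Each member $i$ of a finite society $I$ has a cost function $c_i:\mathbb E_i\to\mathbb R\cup\{+\infty\}$, a continuous linear map $A_i:\mathbb E_i\to\mathbb E$ between locally convex spaces, and a set $Q_i\subseteq\mathbb E$ of acceptable outputs. A coalition $S$ has *stand-alone cost*

$$c(S):=\inf\Big\{\sum_{i\in S}c_i(x_i)\ \Big|\ \sum_{i\in S}A_ix_i\in\sum_{i\in S}Q_i\Big\},\tag{1}$$

which we assume finite.¹ An allocation $u\in\mathbb R^I$ is *stable* if $u(S):=\sum_{i\in S}u_i\leqslant c(S)$ for all $S\subseteq I$. The *least deficit*, or cost of stability [6], is

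$$\delta(I):=c(I)-\max\{u(I)\mid u\text{ stable}\}.$$

It vanishes iff the core is nonempty.

Theorem 2 of [12] gives, under a constraint qualification, a stable allocation whose deficit is the duality gap $d$ of the grand coalition's program. With $m$ commodities and convex domains, the Aubin–Ekeland estimate [4] then yields $d\leqslant(m+1)\max_i\rho(c_i)$, where $\rho$ measures lack of convexity. That estimate has been sharpened in [7, 14, 21]. Under smoothness and further conditions the gap even tends to zero in fixed dimension [10], and dimension-free estimates exist for smooth aggregative costs on Hilbert spaces [8].

A second line of work obtains approximate cores without prices. It relies on finitely many types of players, exact or approximate, or on a compact space of attributes [1, 15, 19, 22, 23]. We therefore ask: *Must the deficit per head become small when neither the commodity space nor the diversity of players is restricted? And at what rate?* The answer has three parts.

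1) Theorem 1 replaces $d$ by the saving from merging $R$ societies, up to an error per head of order $K\sqrt{\ln R/R}$. Here $K$ bounds marginal savings. The bound holds in expectation for a society drawn from a pool, no two members of which need be alike. For exact replicas and $R\to\infty$ it returns the inequality $\delta\leqslant d$ of [12].

2) Let $N$ players arrive in random order, and give size $n$ weight $1/n$. Theorem 2 shows that the expected deficit per head then averages at most $(2+o(1))K\ln\ln N/\ln N$. A slower rate, with weights $1/(n\ln n)$, holds for *all* games (1) with nonnegative cost functions and bounded individual stand-alone costs. Both statements are false for the duality gap, so no estimate of that gap can yield them.

3) Theorem 3 shows that the first of these rates is exact, constant included. Consequently, the power of $R$ in Theorem 1 cannot be improved.

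The uniform rates concern averages over sizes; Example 2 shows that this is unavoidable. For fixed $m$ and bounded $\rho$, the estimates cited above remain stronger.²

## 2. Cost-sharing and Savings

The only property of (1) used in our upper bounds is *subadditivity*: $c(\emptyset)=0$, and $c(S\cup S')\leqslant c(S)+c(S')$ for disjoint $S,S'$. Thus the *savings*

$$v(S):=\sum_{i\in S}c(\{i\})-c(S)$$

are superadditive and vanish on singletons. Hence they are nonnegative and monotone. We say that *marginal savings are at most $K$ within $W$* if

$$v(S)-v(S\setminus\{i\})\leqslant K\quad\text{whenever }i\in S\subseteq W.\tag{2}$$

This is the sense in which players are minor. It implies $v(S)\leqslant K|S|$ for $S\subseteq W$.

Weights $w_S\geqslant0$ on the nonempty subsets of $W$ are *balanced* if $\sum_{S\ni i}w_S=1$ for each $i\in W$. Let $\bar v(W)$ be the maximum of $\sum_Sw_Sv(S)$ over balanced weights. The following facts are standard; cf. [18].

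**PROPOSITION 1** (Least deficit). *It holds that $\delta(W)=\bar v(W)-v(W)$. If (2) holds and $|W'|=|W|$, then*

$$\bar v(W')\geqslant\bar v(W)-K|W\setminus W'|.\tag{3}$$

*Proof.* With $y_i:=c(\{i\})-u_i$, stability reads $y(S)\geqslant v(S)$ for all $S\subseteq W$. By linear programming duality the least such $y(W)$ is $\bar v(W)$.

For (3), carry optimal weights from $W$ to $W'$ by a bijection fixing $W\cap W'$. The image of $S$ saves at least $v(S\cap W')\geqslant v(S)-K|S\setminus W'|$. Multiply by $w_S$ and add. □

In all examples $A_i=Id$ and $Q_i=\{q_i\}$.

**EXAMPLE 1** (Minor players, large gap). Let $\mathbb E$ be any normed space, and let $q_i$ and a nonempty set $Y_i$ lie in its unit ball. Given any $f_i:Y_i\to[0,1]$, put $c_i(x):=\inf_{y\in Y_i}\{f_i(y)+\|x-y\|\}$. Then

$$c(S)=\inf_{y_i\in Y_i}\Big\{\sum_{i\in S}f_i(y_i)+\Big\|\sum_{i\in S}(q_i-y_i)\Big\|\Big\}.$$

So $c(\{i\})\leqslant3$ and $c(S\setminus\{i\})\leqslant c(S)+2$, whence (2) holds with $K=5$.

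In particular, take $\mathbb R^{2N}$ with the $\ell_1$-norm and $f_i=0$. Let $Y_i$ be the standard basis and $q_i$ its barycenter. The dual value is 0, while $n\leqslant N$ players incur cost $n(2-n/N)$. The duality gap is thus at least $n$ at every size $n\leqslant N$. Yet equal division belongs to the core.

**EXAMPLE 2** (One size can be bad). Let $\mathbb E=\mathbb R$, $q_i=1$ and $c_i(x):=\operatorname{dist}(x,2k\mathbb Z)$ for an integer $k\geqslant1$. Then $c(S)=\operatorname{dist}(|S|,2k\mathbb Z)$, and (2) holds with $K=2$. A society of $n=3k$ players incurs cost $k$, but any $2k$ of them incur none. Hence its deficit is $n/3$.

## 3. Nonconvex Cost in Any Dimension

A *pool* $P$ is a union of disjoint sets $P_1,\dots,P_n$, each of size $R$. The members of $P_i$ are the candidates for position $i$. A *team* has one candidate for each position. Given a subadditive game on $P$, let $W$ be a uniformly random team and define the *merger saving*

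$$d_R:=Ec(W)-c(P)/R=v(P)/R-Ev(W).$$

This is what each of $R$ teams saves, on average, when all of them merge. Put

$$\varepsilon(R):=120\sqrt{\ln(6R)/R},$$

which decreases for $R\geqslant1$.

**THEOREM 1** (Approximate core allocations without duality). *Suppose marginal savings are at most $K$ within every team. Then*

$$E\delta(W)\leqslant d_R+Kn\,\varepsilon(R).\tag{4}$$

*That is, each team has a stable allocation, and on average these are Pareto efficient up to the deficit on the right of (4).*

To compare with [12], let $P_i$ consist of $R$ replicas of player $i\in I$. Every team is then a copy of $I$, so (2) holds with some $K$ independent of $R$. The dual objective is additive over players, whence weak duality for $P$ gives $c(P)\geqslant R(c(I)-d)$. Thus $d_R\leqslant d$, and $R\to\infty$ gives $\delta(I)\leqslant d$.

The replica case is elementary, since a good coalition can be copied. In a general pool it cannot, and good coalitions may be arbitrarily large. We shall form them in many small random rounds, and prove that teams drawn from the remaining players stay close in law to teams drawn from the whole pool.

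Small random rounds are Rödl's nibble [17]. Passing from fractional matchings in random subsets to an integral matching is a method of Alon et al. [2]. The general nibble estimates, up to the recent one of Gould and Kelly [13], fix the size of the coalitions. To avoid that restriction we use Lemma 1 below. It is in the spirit of the entropy decompositions of Austin [5] and Eldan [11], and of entropic independence [3]. Its hypothesis (5) is Talagrand's spread condition [20].

In this section all random variables take finitely many values. We write $\mathcal I(\cdot\,;\cdot)$ for mutual information, with natural logarithms; see [9] for its basic properties.

**LEMMA 1.** *Let $U$ be a random subset of a finite set $P$ and let $0<\pi\leqslant1$. Suppose*

$$\Pr[A\subseteq U]\leqslant\pi^{|A|}\quad\text{for all }A\subseteq P,\tag{5}$$

*and $E|U|\leqslant\beta$, where $0<\beta\leqslant\pi|P|$. Put $\Lambda:=\ln(e\pi|P|/\beta)$. Then, on an extended probability space, there is a random variable $X$ which determines $U$ and a vector $\xi\in\mathbb R^P_+$ such that*

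(i) $E\xi=E\mathbf 1_U$;

(ii) $E\|\xi\|_2^2\leqslant64\pi\beta$;

(iii) $E\big\|E[\mathbf 1_U-\xi\mid Y]\big\|_1\leqslant20\sqrt{\beta\Lambda\,\mathcal I(X;Y)}$ *for every $Y$ jointly distributed with $X$.*

*Proof of Lemma 1.* We describe one step and then iterate it. For $Z$ jointly distributed with $U$, put

$$\mu:=E[\mathbf 1_U\mid Z],\qquad\Phi(Z):=E\sum_x\mu_x\ln(\mu_x/\pi).$$

For fixed $\alpha\in\mathbb R^P_+$, expanding the product and using (5) gives $E\prod_{x\in U}(1+\alpha_x)\leqslant\exp(\pi\sum_x\alpha_x)$. Recall the inequality $E_\nu F\leqslant D(\nu\|\nu_0)+\ln E_{\nu_0}e^F$ for relative entropy $D$. Apply it with $\nu_0$ the law of $U$, with $\nu$ its law given $Z$, and with $F=\sum_{x\in U}\ln(1+\alpha_x)$. For any $\alpha\geqslant0$ determined by $Z$ we obtain

$$E\sum_x\mu_x\ln(1+\alpha_x)\leqslant\mathcal I(U;Z)+\pi E\sum_x\alpha_x.\tag{6}$$

Now choose $Z$ to maximize $\Phi(Z)-5\Lambda\,\mathcal I(U;Z)$. This objective is the average of a continuous function of the conditional law of $U$, and those laws must average to $\nu_0$. The graph of that function has compact convex hull, so a finite-valued maximizer exists.

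Let $y:=E|U|$. Taking $\alpha=\mu/\pi$ in (6) gives $\Phi(Z)\leqslant\mathcal I(U;Z)+y$. A constant variable has $\Phi\geqslant y\ln\big(y/(\pi|P|)\big)$ by convexity. Maximality therefore yields

$$(5\Lambda-1)\,\mathcal I(U;Z)\leqslant y\ln(e\pi|P|/y)\leqslant\beta\Lambda,$$

the middle expression being increasing for $y\leqslant\pi|P|$. Since $\Lambda\geqslant1$, we get $\mathcal I(U;Z)\leqslant\beta/4$.

Let $G:=\{x:\mu_x>4\pi\}$, so that $4\pi E|G|\leqslant E|U\cap G|$. Taking $\alpha=(e-1)\mathbf 1_G$ in (6) gives $E|U\cap G|\leqslant\beta/4+\frac{e-1}4E|U\cap G|$. Hence

$$E|U\cap G|\leqslant\beta/2.\tag{7}$$

Next compare $Z$ with any pair $(Z,Y)$. With $\mu':=E[\mathbf 1_U\mid Z,Y]$, maximality gives

$$E\sum_x\mu'_x\ln(\mu'_x/\mu_x)=\Phi(Z,Y)-\Phi(Z)\leqslant5\Lambda\,\mathcal I(U;Y\mid Z).$$

Regard $\mu'$ and $\mu$ as densities of measures on the product of the sample space with $P$. Both have mass $y\leqslant\beta$. By Pinsker's inequality,

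$$E\|\mu'-\mu\|_1\leqslant\sqrt{10\beta\Lambda\,\mathcal I(U;Y\mid Z)}.\tag{8}$$

To iterate, start from $U_0:=U$. Apply the step to $U_j$ with $\beta_j:=2^{-j}\beta$ and $\Lambda_j:=\Lambda+j\ln2\leqslant(1+j)\Lambda$, drawing $Z_j$ from its optimal conditional law given $U_j$. This yields $\mu^j$ and $G_j$. The set $U_{j+1}:=U_j\cap G_j$ inherits (5), and $E|U_{j+1}|\leqslant\beta_{j+1}$ by (7). Stop at an index $k$ with $2^{-k}\leqslant\pi$. With products taken coordinatewise, define

$$X:=(U,Z_0,\dots,Z_{k-1}),\qquad\xi:=\mathbf 1_{U_k}+\sum_{j<k}\mu^j\mathbf 1_{P\setminus G_j}.$$

Then

$$\mathbf 1_U-\xi=\sum_{j<k}(\mathbf 1_{U_j}-\mu^j)\mathbf 1_{P\setminus G_j}.$$

Term $j$ has mean zero given $Z_j$, which proves (i). Minkowski's inequality gives (ii):

$$(E\|\xi\|_2^2)^{1/2}\leqslant\sqrt{\beta_k}+\sum_{j<k}\sqrt{4\pi\beta_j}\leqslant\Big(1+\frac2{1-2^{-1/2}}\Big)\sqrt{\pi\beta}\leqslant8\sqrt{\pi\beta}.$$

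For (iii), condition term $j$ on $(Z_j,Y)$ instead of $Y$, which can only increase its expected norm. Use (8) and $\mathcal I(U_j;Y\mid Z_j)\leqslant\mathcal I(X;Y)$. By Cauchy–Schwarz the resulting constant is at most

$$\sqrt{10}\sum_{j\geqslant0}\sqrt{1+j}\;2^{-j/2}\leqslant\sqrt{10}\,(1-2^{-1/2})^{-3/2}<20.\qquad\square$$

For a pool $P$, write $a(P):=E\bar v(W)$, with $W$ a uniformly random team of $P$.

**LEMMA 2.** *Assume the hypothesis of Theorem 1, let $R\geqslant2$, and put $r:=\lceil R/2\rceil$. There is a random pool $P'\subseteq P$, with $r$ candidates for each position, such that*

$$E\big[v(P\setminus P')+r\,a(P')\big]\geqslant R\,a(P)-21Kn\sqrt{R\ln(6R)}.$$

*Proof of Lemma 2.* Put

$$h:=R-r,\quad\theta:=1/R,\quad T:=hR,\quad\pi:=2/R,\quad\Lambda:=\ln(2eR).$$

Thus $T\theta=h\leqslant R/2$ and $1/r\leqslant\pi$.

*The rounds.* Let $P_i^t$ be the candidates for position $i$ who remain after round $t$, with $P_i^0=P_i$. Position $i$ is *open* in round $t$ if $|P_i^{t-1}|>r$. Round $t=1,\dots,T$ runs as follows.

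- Draw a team $W_t$ uniformly from the remaining candidates, and take balanced weights $w$ attaining $\bar v(W_t)$.
- Activate each nonempty $S\subseteq W_t$ independently with probability $1-(1-\theta)^{w_S}$. Let $B_t$ be the union of the active coalitions.
- Remove the set $U_t$ of those members of $B_t$ whose positions are open.

At the end, draw one more team $W_{T+1}$ from the remaining candidates, and let $P_i'$ be independent uniform $r$-subsets of the sets $P_i^T$. Write $a_t:=E\bar v(W_{t+1})$. A uniform team of $P'$ has the law of $W_{T+1}$, so $Ea(P')=a_T$.

Because the weights are balanced, each member of $W_t$ lies in $B_t$ with probability exactly $\theta$, given $W_t$ and the past.

*The savings collected.* Condition on $W_t$ and the past. For an active $S$, let $S^\circ$ consist of its members who are in no other active coalition. These sets are disjoint, so $v(B_t)\geqslant\sum_{S\text{ active}}v(S^\circ)$.

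Given that $S$ is active, each of its members is lost with probability at most $\theta$. The conditional mean of $v(S^\circ)$ is therefore at least $v(S)-K\theta|S|$, and it is nonnegative. By concavity, $S$ is active with probability at least $\theta w_S$. Hence

$$Ev(B_t)\geqslant\theta a_{t-1}-K\theta^2n.$$

The number $\nu_i$ of rounds in which $B_t$ meets $P_i$ is binomial with mean $h$, and $\sum_t|B_t\setminus U_t|=\sum_i(\nu_i-h)_+$. This sum has mean at most $n\sqrt h/2$. The sets $U_t$ are disjoint subsets of $P\setminus P'$, and $T\theta^2\leqslant1/2$. So (2) gives

$$Ev(P\setminus P')\geqslant\theta\sum_{t=0}^{T-1}a_t-Kn\sqrt R.\tag{9}$$

Since $T\theta+r=R$ and $1\leqslant\Lambda\leqslant\ln(6R)$, the lemma follows from (9) once we show that

$$a_t\geqslant a(P)-20Kn\sqrt{\Lambda/R}\qquad(0\leqslant t\leqslant T).\tag{10}$$

*The remaining candidates.* Given the past, $U_s\subseteq W_s$ satisfies (5) and has mean size at most $\beta:=\theta n$. Also $\ln(e\pi|P|/\beta)=\Lambda$. In round $s$, apply Lemma 1 to this conditional law and draw $X_s,\xi_s$ accordingly. These extra draws do not affect the rounds. Let $H_s$ record all draws through round $s$.

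For $x\in P_i$, let $p_s(x):=1/|P_i^s|$ if $x\in P_i^s$, and $p_s(x):=0$ otherwise. Let $\chi_s(x)$ be the indicator that $B_s$ meets $P_i$. Let $\gamma_s(x):=1/(|P_i^{s-1}|-1)$ if $i$ is open in round $s$, and $\gamma_s(x):=0$ otherwise. Both $p_{s-1}$ and $\gamma_s$ are determined by $H_{s-1}$, and their entries are at most $\pi$. Checking removed and surviving candidates separately gives

$$p_s-p_{s-1}=\gamma_s(\chi_sp_{s-1}-\mathbf 1_{U_s}).$$

Fix $t$ and write $p_t-p_0=M+M'$, where

$$M:=\sum_{s\leqslant t}\gamma_s(\chi_sp_{s-1}-\xi_s),\qquad M':=\sum_{s\leqslant t}\gamma_s(\xi_s-\mathbf 1_{U_s}).$$

At open positions, both $\chi_sp_{s-1}$ and $\xi_s$ have conditional mean $\theta p_{s-1}$ given $H_{s-1}$, the latter by (i). So the terms of $M$ are martingale differences. Both vectors are nonnegative, and $E\|\chi_sp_{s-1}\|_2^2\leqslant\pi\theta n$. With (ii) we get

$$E\|M\|_2^2\leqslant T\pi^2\cdot65\pi\theta n\leqslant260\,n/R^2.$$

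As $|P|=nR$, it follows that $E\|M\|_1\leqslant n\sqrt{260/R}$.

Now let $Y:=W_{t+1}$. Its entropy is at most $n\ln R$, and its entropy given $H_t$ is at least $n\ln r$. The chain rule gives

$$\sum_{s\leqslant t}\mathcal I(X_s;Y\mid H_{s-1})\leqslant\mathcal I(H_t;Y)\leqslant n\ln2.$$

Condition term $s$ of $M'$ on $(H_{s-1},Y)$, and apply (iii) for each value of $H_{s-1}$. The inequalities of Jensen and Cauchy–Schwarz yield

$$E\|E[M'\mid Y]\|_1\leqslant20\pi\sum_{s\leqslant t}\sqrt{\theta n\Lambda\,\mathcal I(X_s;Y\mid H_{s-1})}\leqslant20\pi n\sqrt{h\Lambda\ln2}.$$

Since $\pi^2h\leqslant2/R$ and $\sqrt{260}+20\sqrt{2\ln2}<40$, we conclude that

$$E\|E[p_t\mid Y]-p_0\|_1\leqslant40n\sqrt{\Lambda/R}.\tag{11}$$

*Comparison with a uniform team.* We use Marton's sequential coupling [16]. Let $Y_i$ occupy position $i$ in $Y$. Given $H_t$ the $Y_i$ are independent, so

$$\Pr[Y_i=x\mid Y_1,\dots,Y_{i-1}]=E[p_t(x)\mid Y_1,\dots,Y_{i-1}]\qquad(x\in P_i).$$

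For $i=1,\dots,n$ in turn, couple this law maximally with the uniform law on $P_i$. This produces a copy of $Y$ together with a uniform team $W$ of $P$, and

$$E|W\setminus Y|=\frac12\sum_iE\sum_{x\in P_i}\big|E[p_t(x)\mid Y_1,\dots,Y_{i-1}]-p_0(x)\big|.$$

By Jensen's inequality and (11) this is at most $20n\sqrt{\Lambda/R}$. Now (3) gives (10). □

*Proof of Theorem 1.* By Proposition 1, (4) is equivalent to

$$v(P)\geqslant R\,a(P)-120Kn\sqrt{R\ln(6R)}.$$

We use induction on $R$. For $R=1$ the claim holds because $a(P)\leqslant Kn$. For $R\geqslant2$, take $P'$ from Lemma 2 and note that $v(P)\geqslant v(P\setminus P')+v(P')$. Apply the induction hypothesis to $P'$ and take expectations. Since $r\leqslant2R/3$, the resulting constant is at most $21+120\sqrt{2/3}<120$. □

## 4. Cooperation in Growing Societies

A random subadditive game on $\{1,\dots,N\}$ is *exchangeable* if its law is invariant under permutations of the players. Any fixed game becomes exchangeable when its players are numbered in uniformly random order. Another instance is (1) with independent, identically distributed data, the costs $c(S)$ being measurable. Put

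$$I_n:=\{1,\dots,n\},\qquad\delta_n:=E\delta(I_n),\qquad s_n:=Ev(I_n)/n.$$

**THEOREM 2** (Deficits are small at most sizes). *There is an absolute constant $C$ such that the following hold for every exchangeable game with $N\geqslant3$ players.*

(a) *If marginal savings are at most $K$ within $I_N$ almost surely, then*

$$\sum_{n=1}^N\frac{\delta_n}{n^2}\leqslant K\big(2\ln\ln N+C\sqrt{\ln\ln N}\big).$$

(b) *If $v(S)\leqslant L|S|$ for all $S$ almost surely, then*

$$\sum_{n=2}^N\frac{\delta_n}{n^2\ln n}\leqslant CL.$$

*Moreover, for an infinite exchangeable sequence of players satisfying the hypothesis of (b), the limit $s_\infty:=\lim s_n$ exists, and $\delta_n\leqslant n(s_\infty-s_n)$ for every $n$. In particular, $\delta_n/n\to0$.*

The hypothesis of (b) holds in (1) whenever $c_i\geqslant0$ and $c(\{i\})\leqslant L$ for all $i$. It thus admits indivisibilities, fixed charges and increasing returns of any extent, as well as the infinite-dimensional spaces of contingent commodities in [12, Section 3].

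*Proof.* In case (a) put $L:=K$ and $K_n:=K$. In case (b) put $K_n:=Ln$. Either way, marginal savings are at most $K_n$ within any set of $n$ players, and $\bar v(I_n)\leqslant Ln$. Extend the sequence $s$ by $s_k:=L$ for $k>N$. We claim that

$$\delta_n/n\leqslant s_k-s_n+L/R+K_n\varepsilon(R)\tag{12}$$

for all positive integers $n\leqslant N$, $R$, and $k\geqslant Rn$.

If $k>N$, this follows from $\delta_n/n\leqslant L-s_n$. Otherwise let $R':=\lfloor k/n\rfloor\geqslant R$, and split $I_{nR'}$ into $n$ blocks of size $R'$. Apply Theorem 1 to each realization of the game. By exchangeability, the game on any team has the law of the game on $I_n$. So $\delta_n/n\leqslant s_{nR'}-s_n+K_n\varepsilon(R')$. Monotonicity of $v$ gives $nR's_{nR'}\leqslant ks_k$, whence $s_{nR'}\leqslant s_k+L/R'$. This proves (12).

For real $x\geqslant1$ write $s(x):=s_{\lfloor x\rfloor}\in[0,L]$.

(a) Use (12) with $n=\lfloor x\rfloor$ and $k=\lfloor Rx\rfloor$, and integrate against $dx/x$ over $[1,N+1)$. The savings telescope:

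$$\int_1^{N+1}\big(s(Rx)-s(x)\big)\frac{dx}x=\int_{N+1}^{R(N+1)}s(x)\frac{dx}x-\int_1^Rs(x)\frac{dx}x\leqslant K\ln R.$$

Since $\delta_n/n\leqslant K$ and $\sum_n\big(1/n-\ln(1+1/n)\big)\leqslant1$, we obtain

$$\sum_{n\leqslant N}\frac{\delta_n}{n^2}\leqslant K\Big[1+\ln R+\big(1/R+\varepsilon(R)\big)\ln(N+1)\Big].\tag{13}$$

Take $R=\lceil(\ln N)^2\rceil$.

(b) Use (12) with $n=\lfloor x\rfloor$, $R=n^3$ and $k=\lfloor x^4\rfloor$. Integrate against $dx/(x\ln x)$ over $[2,N+1)$. This measure is invariant under $x\mapsto x^4$, so $s(x^4)-s(x)$ contributes at most $L\ln4$. The other terms are $O(L\sqrt{\ln n/n})$ and contribute $O(L)$. Finally, $[n,n+1)$ has measure at least $1/(3n\ln n)$.

For an infinite sequence, $ns_n$ is superadditive in $n$, so $s_n$ converges by Fekete's lemma. Take $N=k=Rn$ in (12) and let $R\to\infty$. □

The term $\ln R$ in (13) has an economic reading. A better technology may give coalitions a reason to secede long before the whole society is large enough to profit from it. The next construction makes that delay nearly as long as Theorem 1 permits, for many technologies in succession.

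**THEOREM 3** (The rate is exact). *As $N\to\infty$, there are games (1) with $N$ independent, identically distributed players and marginal savings at most 1 such that*

$$\sum_{n=1}^N\frac{\delta_n}{n^2}\geqslant(2-o(1))\ln\ln N.$$

*Consequently, $\varepsilon(R)$ in Theorem 1 cannot be replaced by $O(R^{-\alpha})$ for any $\alpha>1/2$.*³

*Proof.* Let $N$ be large, and let $J$ be the largest power of 2 with $J^{42+3J}\leqslant N$. Then $\ln J=(1+o(1))\ln\ln N$. Put $\kappa:=1/\ln J\leqslant1$ and $z_j:=J^{40+3j}$ for $j=1,\dots,J$.

We use the standard construction of four-wise independent signs. Let $\mathbb F$ be the field with $J^4$ elements, and let $\Omega$ be the set of polynomials over $\mathbb F$ of degree at most 3. Thus $|\Omega|=J^{16}$. Fix $\sigma:\mathbb F\to\{-1,1\}$ taking both values equally often, and put $f_a(\omega):=\sigma(\omega(a))$ for $a\in\mathbb F$. Under the uniform law on $\Omega$, the $f_a$ are fair and four-wise independent. Let $\|\cdot\|$ be the $L^1$-norm for that law.

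A sum $F$ of $M$ of these functions, repetitions allowed, has $EF^2\geqslant M$ and $EF^4\leqslant3(EF^2)^2$. By Hölder's inequality,

$$\|F\|\geqslant\sqrt{M/3}.\tag{14}$$

The average $\bar f$ of all the $f_a$ satisfies $\|\bar f\|\leqslant(E\bar f^2)^{1/2}=J^{-2}$.

*The game.* Player $i$ has a type $(\tau_{i1},\dots,\tau_{iJ})$, drawn independently and uniformly from $\Omega^J$. The imbalance of a group $S$ in attribute $l$ is the function

$$b_l(S):=\sum_{i\in S}\big(|\Omega|\mathbf 1_{\{\tau_{il}\}}-1\big)\in\mathbb R^\Omega.$$

Each summand has mean zero and norm at most 2. A group that uses technology $j=1,\dots,J$ pays

$$g_j(S):=|S|-\frac jJ\min\{|S|,2z_j\}+\kappa\min_a\|b_j(S)-z_jf_a\|+\kappa\max_{l>j}\|b_l(S)\|,$$

an empty maximum being zero. Call the second term the discount and the last two the penalties. Technology 0 costs $g_0(S):=|S|+\kappa\max_l\|b_l(S)\|$. All $g_j$ are nonnegative. Let $c(S)$ be the least total cost of partitioning $S$ into groups and giving each a technology.

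This game has form (1), with one commodity for each type and $q_i$ the unit vector of $i$'s type. Indeed, let $c_i(0):=0$. At any other nonnegative integer vector, let $c_i$ equal $\min_jg_j$ for a group with those type counts. Elsewhere let $c_i:=+\infty$.

We have $c(\{i\})\leqslant1+2\kappa$, and deleting a player from a group raises its cost by at most $4\kappa$. So marginal savings are at most $1+6\kappa$.

Fix $j\geqslant1$, write $z:=z_j$, and suppose

$$4z\leqslant n\leqslant\kappa^2J^2z/6.\tag{15}$$

*The society gains little from technology $j$.* We claim that

$$c(I_n)\geqslant\Big(1-\frac{j-1}J\Big)n-\|b_j(I_n)\|.\tag{16}$$

A single group using a technology $l>j$ pays at least $\kappa(z_l-2n)\geqslant n$, since $z_l\geqslant J^3z\geqslant6Jn/\kappa^2$. So consider a partition without such groups, in which $M\geqslant0$ groups use technology $j$. Its discounts exceed $(j-1)n/J$ by at most

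$$J^{-1}\min\{n,2Mz\}\leqslant J^{-1}\sqrt{2Mzn}\leqslant\kappa z\sqrt{M/3}.$$

Each group $S$ using a technology below $j$ pays a penalty of at least $\kappa\|b_j(S)\|$. By the triangle inequality and (14), all penalties together are at least $\kappa z\sqrt{M/3}-\|b_j(I_n)\|$. This proves (16). Note also that $E\|b_j(I_n)\|\leqslant|\Omega|\sqrt n$.

*Coalitions gain from it.* Given the types, draw $a\in\mathbb F$ uniformly. Form $S\subseteq I_n$ by including each $i$ independently with probability

$$(z/n)\big(2+f_a(\tau_{ij})-\bar f(\tau_{ij})\big)\in[0,1].$$

Averaged over $a$, this equals $2z/n$, whatever the types. Hence every stable $u$ satisfies

$$(2z/n)\,u(I_n)\leqslant E[g_j(S)\mid\text{types}].\tag{17}$$

Now condition on $a$ alone, so that the players contribute independently. The size $|S|$ has mean $2z$ and variance at most $2z$. The mean of $b_j(S)$ is $z(f_a-\bar f)$, and that of $b_l(S)$ is zero for $l>j$. Each coordinate of each $b_l(S)$ has variance at most $2z|\Omega|^2$. Bounding the maximum in $g_j$ by a sum, we get

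$$Eg_j(S)\leqslant2z(1-j/J)+zJ^{-2}+(1+J|\Omega|)\sqrt{2z}.$$

Combine this with (16) and (17). Since $\sqrt z\geqslant J^{21}$,

$$\frac{\delta_n}n\geqslant\frac1J-\frac1{2J^2}-\frac{3J^{17}}{\sqrt z}\geqslant\frac1J-\frac1{J^2}.$$

The $J$ ranges (15) are disjoint and lie below $N$. On each of them $\sum1/n\geqslant\ln(\kappa^2J^2/24)$. Therefore

$$\sum_{n\leqslant N}\frac{\delta_n}{n^2}\geqslant\Big(1-\frac1J\Big)\ln\frac{\kappa^2J^2}{24}=(2-o(1))\ln\ln N.$$

Dividing all costs by $1+6\kappa=1+o(1)$ proves the first assertion.

Finally, suppose Theorem 1 held with error $O(R^{-\alpha})$, where we may assume $1/2<\alpha\leqslant1$. Then (13) with $R=\lceil(\ln N)^{1/\alpha}\rceil$ would bound the same sum by $\alpha^{-1}\ln\ln N+O(1)$, a contradiction. □

By exchangeability, some realization of the $N$ types, numbered in random order, gives at least the same sum. Hence the worst case over fixed games with $N$ players in random order and marginal savings at most $K$ is also $(2+o(1))K\ln\ln N$.

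## Notes

1. In [12] only the cost of the grand coalition need be finite. Here each player must be able to stand alone.
2. The allocations here solve the linear program that defines $\delta$. Unlike those of [12], they need not come from commodity prices, and no efficient way of computing them is claimed.
3. We do not know whether the factor $\sqrt{\ln R}$ in Theorem 1 is needed, or whether a bound of order $L\ln\ln N$ holds for the sum in Theorem 2(a) under the weaker hypothesis of (b). The constant 120 has not been optimized.
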